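# A SHORT PROOF OF THE CONJUGATE REFORMULATION OF ROBUST COUNTERPARTS UNDER SLATER-TYPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbakh and Zhao used conjugate functions to rewrite a robust optimization problem as a finite problem when its uncertainty sets are given by convex inequalities satisfying Slater's condition. We derive their theorem from one elementary lemma, which is proved by choosing a number between two families of ratios. The argument invokes no duality, separation, or infimal convolution theorem. For real-valued defining functions it gives the theorem exactly as published. For functions that take the value $+\infty$, a counterexample shows that the published statement needs correction. The same argument proves the corrected statement, in which a zero multiple of a function keeps the domain of that function and, for the second of the two reformulations, the domains have a common relative interior point. Under the same qualifications we also obtain the explicit and homogeneous reformulations.

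**Key words.** Robust optimization, robust counterpart, conjugate functions, Slater's condition, homogeneous functions

**AMS subject classifications.** 90C25, 90C34, 90C46.

## 1. Introduction

A robust constraint must hold for every value of the data in an uncertainty set, so it usually consists of infinitely many inequalities. To apply standard algorithms, one first replaces them by a finite system. Early results of this kind treat column-wise uncertainty [13], ellipsoids [5], and norm balls [6].

Averbakh and Zhao [1] considered uncertainty sets defined by finitely many arbitrary convex inequalities. Their main theorem [1, Theorem 3.3] gives two finite reformulations. The first uses the conjugate of a weighted sum of the defining functions, and the second uses the conjugates of the individual functions. Their explicit and homogeneous reformulations are deduced from it. Ben-Tal, den Hertog and Vial [4] and Zhen, Kuhn and Wiesemann [14] later developed such formulas for constraints that are concave in the data.

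The usual derivation has two stages. Lagrangian duality supplies scalar multipliers, and the theorem on the conjugate of a sum supplies vector multipliers. Each stage rests on the separation theory of convex sets.

In this paper we obtain all the multipliers at once, from first principles. We give each defining function its own copy of the uncertain vector and its own upper bound. The uncertainty set is then described by linear equations on a product of epigraphs. We remove these equations one at a time, and the resulting inequality is the desired reformulation. The removal step is Helly's classical step [8] in the proof of the Hahn–Banach theorem, and copying variables is a standard device. Our contribution is to combine them into a complete proof that needs no intermediate theorem. Section 6.3 compares it with the closest earlier arguments.

The scope of the theorem requires a comment. In [1] the defining functions may take the value $+\infty$, and in that generality the published statement is false (Section 6.1). Assuming Slater's condition, we prove the following.

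* For real-valued convex functions, both reformulations hold as published, even for unbounded uncertainty sets.
* For all proper convex functions, the first reformulation holds with the convention $0\cdot(+\infty)=+\infty$. So does the second, if the domains have a common relative interior point. These amendments agree with the formulation in [14], and neither can be dropped.
* Under exactly the hypotheses of [1], the published reformulations admit only robust feasible points, and they admit every such point that satisfies the uncertain constraints strictly. They are exact if each uncertainty set lies in the interiors of the domains of its defining functions.

Section 2 states the problem, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 derive the explicit and homogeneous reformulations. Section 6 discusses the hypotheses and earlier proofs, and Section 7 concludes.

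## 2. The optimization problem and its uncertainty sets

The robust problem studied in [1] is

$$(2.1)\qquad \begin{aligned}\min\ & c^Tx\\ \text{s.t. }& W^{(i)}(x)^T\big(\overline M^{(i)}+U\big)V^{(i)}(x)\le b_i\quad\text{whenever } \operatorname{vec}(U)\in K_i,\quad i=1,\dots,m,\\ & F(x)\le 0.\end{aligned}$$

Here $W^{(i)},V^{(i)}:R^n\to R^{N_i}$ and $F$ are arbitrary mappings, $\overline M^{(i)}$ is the nominal $N_i\times N_i$ data matrix, and $\operatorname{vec}$ lists the entries of a matrix row by row. The uncertainty sets are

$$(2.2)\qquad K_i=\{u\in R^{N_i^2}: g^{(i)}_j(u)\le\Delta^{(i)}_j,\ j=1,\dots,\ell^{(i)}\},$$

where the $g_j^{(i)}$ are proper convex functions. A problem with the same objective and additional variables is called *equivalent* to (2.1) if its feasible set projects exactly onto that of (2.1).

Put

$$\chi_i=W^{(i)}(x)\otimes V^{(i)}(x),\qquad \beta_i=b_i-W^{(i)}(x)^T\overline M^{(i)}V^{(i)}(x).$$

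Since $W^TUV=\sum_{r,s}U_{rs}W_rV_s=(W\otimes V)^T\operatorname{vec}(U)$, the $i$th robust constraint says that $\chi_i^Tu\le\beta_i$ for all $u\in K_i$. We may therefore fix $x$ and $i$ and drop the index $i$. Thus $\chi\in R^d$, $\beta\in R$, and

$$K=\{u\in R^d: g_j(u)\le\Delta_j,\ j=1,\dots,\ell\}.$$

We use two conditions.

**(S)** (Slater's condition.) There is a point $\bar u$ with $g_j(\bar u)<\Delta_j$ for all $j$.

**(Q)** There is a point $\bar v$ in the relative interior of $\operatorname{dom}(g_j)$ for all $j$.

Condition (Q) is automatic for real-valued functions.

The conjugate of $g$ is $g^*(y)=\sup\{y^Tv-g(v):v\in\operatorname{dom}(g)\}$. *For every $\lambda\ge0$, including $\lambda=0$, we take $\lambda g$ to be $+\infty$ outside $\operatorname{dom}(g)$.* Directly from the definition,

$$(2.3)\qquad (\lambda g)^*(y)=\begin{cases}\lambda g^*(y/\lambda), & \lambda>0,\\ \sup\{y^Tv: v\in\operatorname{dom}(g)\}, & \lambda=0.\end{cases}$$

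## 3. Finite reformulation of the robust counterpart

We need one auxiliary result.

**LEMMA 3.1.** *Let $C$ be a convex subset of a real vector space, let $f,a_1,\dots,a_p$ be real affine functions, and write $A=(a_1,\dots,a_p)$. Suppose that*

$$(3.1)\qquad\text{for each } z\in C \text{ there are } z'\in C \text{ and } \varepsilon>0 \text{ with } A(z')=-\varepsilon A(z).$$

*If $f\le0$ at all zeros of $A$ in $C$, then $f\le\mu^TA$ on $C$ for some $\mu\in R^p$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Let $a=a_p$, and let $C'$ be the convex subset of $C$ on which $a_1,\dots,a_{p-1}$ vanish. If $y,z\in C'$ and $a(y)>0>a(z)$, then the convex combination $(a(y)z-a(z)y)/(a(y)-a(z))$ is a zero of $A$. Hence $a(y)f(z)-a(z)f(y)\le0$, that is,

$$\frac{f(y)}{a(y)}\le\frac{f(z)}{a(z)}.$$

By (3.1), either $a$ takes both signs on $C'$ or it vanishes there. In the first case let $\mu_p$ be the supremum of the ratios on the left, which lies between the two families. In the second case let $\mu_p=0$. Then $f-\mu_pa\le0$ on $C'$. Apply the induction hypothesis to $f-\mu_pa$ and $(a_1,\dots,a_{p-1})$, which still satisfies (3.1). $\square$

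We now apply the lemma to a single robust constraint.

**THEOREM 3.2.** *Let $g_1,\dots,g_\ell$ be proper convex functions satisfying* (S). *Then statements* (a) *and* (b) *below are equivalent. If* (Q) *holds, they are also equivalent to* (c).

(a) *$\chi^Tu\le\beta$ for all $u\in K$.*

(b) *There are $\lambda_j\ge0$ such that*
$$\sum_j\lambda_j\Delta_j+\Big(\sum_j\lambda_jg_j\Big)^*(\chi)\le\beta.$$

(c) *There are $\lambda_j\ge0$ and $u_j\in R^d$ such that*
$$\sum_ju_j=\chi,\qquad \sum_j\lambda_j\Delta_j+\sum_j(\lambda_jg_j)^*(u_j)\le\beta.$$

*Proof.* Statement (c) implies (b), because the supremum of a sum is at most the sum of the suprema. Statement (b) implies (a), because for $u\in K$ we have $\chi^Tu\le\sum_j\lambda_jg_j(u)+(\sum_j\lambda_jg_j)^*(\chi)\le\beta$.

Assume (a) and (Q). For $z=(u,v_1,t_1,\dots,v_\ell,t_\ell)$, with $u,v_j\in R^d$ and $t_j\in R$, set

$$C=\{z: g_j(v_j)\le t_j\text{ for all }j\},\qquad A(z)=(u-v_j,\ t_j-\Delta_j)_{j=1}^{\ell},\qquad f(z)=\chi^Tu-\beta.$$

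At a zero of $A$ in $C$ we have $u\in K$, so $f\le0$ there.

To check (3.1), let $z\in C$. By the definition of relative interior, there is $\eta>0$ such that $w_j=\bar v-\eta(v_j-\bar v)$ lies in $\operatorname{dom}(g_j)$ for all $j$. Put $w=\bar v-\eta(u-\bar v)$, and define $z'$ by

$$u'=(1-\theta)\bar u+\theta w,\qquad v_j'=(1-\theta)\bar u+\theta w_j,\qquad t_j'=\Delta_j-\theta\eta(t_j-\Delta_j).$$

Then $A(z')=-\theta\eta A(z)$. For small $\theta>0$, condition (S) gives $g_j(v_j')\le(1-\theta)g_j(\bar u)+\theta g_j(w_j)<t_j'$, so $z'\in C$.

Lemma 3.1 now provides vectors $u_j$ and numbers $\lambda_j$ with

$$(3.2)\qquad \chi^Tu-\beta\le\sum_j\big[u_j^T(u-v_j)+\lambda_j(t_j-\Delta_j)\big]\qquad\text{on } C.$$

The variable $u$ is unrestricted, so $\sum_ju_j=\chi$. Each $t_j$ can tend to $+\infty$, so $\lambda_j\ge0$. With $t_j=g_j(v_j)$, inequality (3.2) becomes

$$\sum_j\lambda_j\Delta_j+\sum_j\big[u_j^Tv_j-\lambda_jg_j(v_j)\big]\le\beta.$$

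Taking the supremum over each $v_j\in\operatorname{dom}(g_j)$ gives (c). This proves the theorem when (Q) holds.

Finally, assume (a) without (Q). We use the same $f$ but make no copies: let $C=\{(u,t):g_j(u)\le t_j\text{ for all }j\}$ and $A(u,t)=t-\Delta$. By (S), condition (3.1) holds with $z'=(\bar u,\Delta-\varepsilon(t-\Delta))$ and $\varepsilon$ small. Thus $\chi^Tu-\beta\le\lambda^T(t-\Delta)$ on $C$ for some $\lambda$. As before, $\lambda\ge0$, and the choice $t_j=g_j(u)$ gives (b). $\square$

If $g_j$ is real-valued and $\lambda_j=0$, then by (2.3) the term $(\lambda_jg_j)^*(u_j)$ equals $0$ for $u_j=0$ and $+\infty$ otherwise. For real-valued functions, (c) is therefore the same as the following statement, where $J=\{j:\lambda_j>0\}$ and empty sums are zero.

(d) *There are $\lambda_j\ge0$ and $u_j\in R^d$ $(j\in J)$ such that*
$$\sum_{j\in J}u_j=\chi,\qquad \sum_j\lambda_j\Delta_j+\sum_{j\in J}\lambda_jg_j^*(u_j/\lambda_j)\le\beta.$$

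This is the system that appears in [1, (3.7)]. Restoring the index $i$, we obtain the main theorem.

**THEOREM 3.3.** *Let each $K_i$ be given by (2.2), with proper convex functions satisfying* (S).

(i) *Problem (2.1) is equivalent to*

$$\begin{aligned}\min\ &c^Tx\\ \text{s.t. }&W^{(i)}(x)^T\overline M^{(i)}V^{(i)}(x)+\sum_j\lambda_j^{(i)}\Delta_j^{(i)}+\Big(\sum_j\lambda_j^{(i)}g_j^{(i)}\Big)^*(\chi_i)\le b_i,\\ &\lambda^{(i)}\ge0,\quad i=1,\dots,m,\qquad F(x)\le0.\end{aligned}$$

(ii) *If* (Q) *holds for each $i$, then (2.1) is also equivalent to*

$$\begin{aligned}\min\ &c^Tx\\ \text{s.t. }&W^{(i)}(x)^T\overline M^{(i)}V^{(i)}(x)+\sum_j\lambda_j^{(i)}\Delta_j^{(i)}+\sum_j\big(\lambda_j^{(i)}g_j^{(i)}\big)^*\big(u_j^{(i)}\big)\le b_i,\\ &\sum_ju_j^{(i)}=\chi_i,\quad\lambda^{(i)}\ge0,\quad i=1,\dots,m,\qquad F(x)\le0.\end{aligned}$$

(iii) *If all $g_j^{(i)}$ are real-valued, then both equivalences hold, and the $i$th group of constraints in* (ii) *can be written in the form* (d).

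*Proof.* For each $x$ and $i$, apply Theorem 3.2 with $\chi=\chi_i$ and $\beta=\beta_i$. $\square$

*Remark* 3.1. The proof uses neither closedness of the functions nor the assumptions of [1] that $K_i$ is bounded and contains the origin.

## 4. Explicit reformulations

A function $h:R^d\to R\cup\{+\infty\}$ is *homogeneous of degree* $p>0$ if $h(tv)=t^ph(v)$ for all $t\ge0$ and $v\in\operatorname{dom}(h)$. For sums of such functions, [1, Theorem 4.2] eliminates the conjugates. It assumes that every point of $\operatorname{dom}(g_j^*)$ is a subgradient of $g_j$ [1, Assumption 4.1]. The usual complementary slackness argument shows that this assumption is unnecessary.

By definition, for $w\in\operatorname{dom}(g)$ we have $y\in\partial g(w)$ exactly when $g^*(y)=y^Tw-g(w)$.

**LEMMA 4.1.** *Let the $g_j$ be closed proper convex functions satisfying* (S) *and* (Q), *and let $K$ be bounded. If* (a) *holds, then* (c) *holds with $u_j\in\partial(\lambda_jg_j)(w)$ for all $j$ and a single point $w\in K$.*

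*Proof.* Let $w$ maximize $\chi^Tu$ on the nonempty compact set $K$, so that $\chi^Tw\le\beta$. Theorem 3.2, with $\chi^Tw$ in place of $\beta$, gives multipliers for which

$$\chi^Tw=\sum_ju_j^Tw\le\sum_j\big[\lambda_jg_j(w)+(\lambda_jg_j)^*(u_j)\big]\le\sum_j\big[\lambda_j\Delta_j+(\lambda_jg_j)^*(u_j)\big]\le\chi^Tw.$$

The first inequality holds term by term, so it is an equality for every $j$. $\square$

**THEOREM 4.2.** *Let the $g_j$ be closed proper convex functions satisfying* (S) *and* (Q), *and let $K$ be bounded. Suppose that each $g_j=\sum_kh_{jk}$ is a finite sum, with $h_{jk}$ homogeneous of degree $p_{jk}$. Then* (a) *holds if and only if there are $\lambda_j\ge0$, $w_j\in\operatorname{dom}(g_j)$ and $u_j\in\partial(\lambda_jg_j)(w_j)$ such that*

$$\sum_ju_j=\chi,\qquad\sum_j\lambda_j\Big(\Delta_j+\sum_k(p_{jk}-1)h_{jk}(w_j)\Big)\le\beta.$$

*Proof.* If $u_j\in\partial(\lambda_jg_j)(w_j)$, then the function

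$$t\mapsto\lambda_j\sum_kt^{p_{jk}}h_{jk}(w_j)-t\,u_j^Tw_j,\qquad t>0,$$

is smallest at $t=1$. Its derivative vanishes there, so $u_j^Tw_j=\lambda_j\sum_kp_{jk}h_{jk}(w_j)$. Hence

$$(\lambda_jg_j)^*(u_j)=\lambda_j\sum_k(p_{jk}-1)h_{jk}(w_j).$$

Necessity now follows from Lemma 4.1, and sufficiency from Theorem 3.2. $\square$

The computation along the ray is the Euler identity used in [1]. For real-valued $g_j$, the condition on $u_j$ means that $u_j/\lambda_j\in\partial g_j(w_j)$ if $\lambda_j>0$, and $u_j=0$ otherwise. We then have the formulation of [1, Theorem 4.2].

## 5. Homogeneous defining functions

When each $g_j$ is itself homogeneous, the points $w_j$ disappear.

**THEOREM 5.1.** *Let each $g_j$ be proper, convex and homogeneous of degree $p_j\ge1$, and assume* (S) *and* (Q). *Put $G_j=g_j^{1/p_j}$. Then* (a) *holds if and only if there are $\lambda_j\ge0$ and $u_j\in\partial(\lambda_jG_j)(0)$ such that*

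$$\sum_ju_j=\chi,\qquad\sum_j\lambda_j\Delta_j^{1/p_j}\le\beta.$$

*Proof.* We first check, by the standard gauge argument, that $G_j$ is well defined and convex when $p_j>1$. From $2^{-p_j}g_j(v)=g_j(v/2)\le g_j(v)/2$ we get $g_j\ge0$, and then $\Delta_j>0$ by (S). If $r>G_j(u)$ and $s>G_j(v)$, then $(u+v)/(r+s)$ is a convex combination of $u/r$ and $v/s$, at both of which $g_j<1$. Hence $G_j(u+v)\le r+s$. Thus $G_j$ is subadditive and homogeneous of degree one, and so it is convex.

Replacing $(g_j,\Delta_j)$ by $(G_j,\Delta_j^{1/p_j})$ preserves $K$, (S) and (Q). The function $y^Tv-\lambda_jG_j(v)$ is homogeneous of degree one in $v\in\operatorname{dom}(G_j)$. Its supremum is therefore $0$ if $y\in\partial(\lambda_jG_j)(0)$, and $+\infty$ otherwise. Substitute this in (c). $\square$

For real-valued functions satisfying (S), this gives [1, Theorems 5.3 and 5.4] with no differentiability assumption. If $g_j$ is a norm, the condition on $u_j$ says that its dual norm is at most $\lambda_j$. Eliminating the $\lambda_j$ then gives the formula of [1, Corollary 5.5].

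## 6. The hypotheses and earlier proofs

Nothing in this section is needed for the preceding proofs.

### 6.1. Three counterexamples

In each example $\beta=0$, the functions are closed, proper and convex, $K$ is compact and contains the origin, and (a) holds. Also $g_j(0)=0$, so all conjugates are nonnegative. Norms are Euclidean, and $e_k$ is the $k$th unit vector.

(i) *The convention for zero multipliers is needed.* Let $d=1$, let $g_1$ be the indicator function of $[0,\infty)$, and let $g_2(u)=|u|$, $\Delta_1=\Delta_2=1$ and $\chi=-1$. Then $K=[0,1]$, and (S) and (Q) hold. The inequality in (d) forces $\lambda_1=\lambda_2=0$, and the equation then forces $\chi=0$. Thus (d) fails. So does (b) if it is read with $0\cdot(+\infty)=0$, as in the proof in [1].

To obtain an instance of (2.1), take $W=1$, $V=x$, $\overline M=0$, $b=0$ and $F(x)=x+1$. Every $x\le-1$ is robust feasible, but the reformulations in [1, Theorems 3.3, 4.2 and 5.3] are infeasible.

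(ii) *Condition* (Q) *is needed for* (c). Let $d=4$ and $\chi=e_2=(1,0)^T\otimes(0,1)^T$. Let $g_1,g_2$ be the indicator functions of the closed unit balls centered at $e_1$ and $-e_1$, and let $\Delta_1=\Delta_2=1$. Then $K=\{0\}$ and (S) holds. The inequality in (c) reads

$$\lambda_1+\lambda_2+(\|u_1\|+e_1^Tu_1)+(\|u_2\|-e_1^Tu_2)\le0.$$

It forces $u_1$ and $u_2$ to be multiples of $e_1$, so their sum cannot be $e_2$. Condition (Q) is a hypothesis of the sum rule quoted in [1, Lemma 3.2], but it is absent from [1, Theorem 3.3].

(iii) *Condition* (S) *is needed even for real-valued homogeneous functions.* With the same $d$ and $\chi$, let

$$g_1(u)=\|u\|-e_1^Tu,\quad\Delta_1=0,\qquad g_2(u)=\|u\|,\quad\Delta_2=1.$$

Then $K$ is the segment from $0$ to $e_1$. Statement (c) forces $\lambda_2=0$, hence $u_2=0$ and $u_1=e_2$. Finiteness of $(\lambda_1g_1)^*(e_2)$ requires $\|e_2+\lambda_1e_1\|\le\lambda_1$, which is impossible. So (S) cannot be omitted, as it is in [1, Theorem 5.3]. The twice differentiable functions $g_1^3$ and $g_2^2$ show the same for [1, Theorem 5.4].

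### 6.2. The published form for extended-valued functions

Statement (d) always implies (a), since it is (c) with $u_j=0$ for $j\notin J$. Statement (b), under either convention, is implied by (d) and implies (a). The next result therefore applies to both published reformulations.

**THEOREM 6.1.** *Let the $g_j$ be closed proper convex functions satisfying* (S), *and let $K$ be bounded. Then* (d) *holds in each of the following cases:*

(i) *statement* (a) *holds, and $K$ lies in the interior of every $\operatorname{dom}(g_j)$;*

(ii) *$\chi^Tu<\beta$ for all $u\in K$.*

*Proof.* (i) Condition (Q) holds with $\bar v=\bar u$. Take the multipliers of Lemma 4.1. If $\lambda_j=0$, then $u_j^T(v-w)\le0$ for all $v$ near $w$, so $u_j=0$.

(ii) Let $B$ be a closed ball containing $K$ in its interior. Let $T$ be the union of the boundary of $B$ and $\{u\in B:\chi^Tu\ge\beta\}$. This set is compact and disjoint from $K$. A closed proper convex function is the supremum of its affine minorants [10, Theorem 12.1]. Hence $T$ is covered by the open sets $\{a>\Delta_j\}$, where $j=1,\dots,\ell$ and $a$ is an affine minorant of $g_j$.

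Choose a finite subcover with at least one minorant for each $j$, and let $\hat g_j$ be the maximum of those chosen for $j$. The convex set $\{u:\hat g_j(u)\le\Delta_j\text{ for all }j\}$ contains $K$ and misses $T$. It therefore lies in $B$, and $\chi^Tu<\beta$ on it. The $\hat g_j$ are real-valued and satisfy (S), so (d) holds for them by Theorem 3.2. Since $g_j^*\le\hat g_j^*$, it also holds for the $g_j$. $\square$

### 6.3. Comparison with earlier proofs

The proof in [1] uses the saddle-point theory of [10, Section 28] and the conjugate sum rule [10, Theorem 16.4], including attainment in both. The approach of [4] uses Fenchel duality and the calculus of support functions. For closed functions with a Slater point in the relative interiors of the domains, the equivalence of (a) and (c) is contained in [14, Theorem 2]. That theorem also allows nonlinear objectives and non-strict affine constraints, and we claim no novelty for the corrected equivalence itself.

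Several earlier methods are close to ours. Variable splitting is used for the sum rule in, for example, [9, Lemma 7.2]. Boţ and Wanka [7] combine the Fenchel and Lagrange dualizations in one dual problem. Simons [11, 12] obtains multipliers from a strengthened Hahn–Banach theorem, including a version for product spaces. Induction on the number of constraints is familiar from proofs of the Farkas lemma [2]. Basu, Martin and Ryan [3] derive Slater's theorem by semi-infinite Fourier–Motzkin elimination.

The shortest alternative we know takes a subgradient of a value function in which both the arguments and the bounds of the $g_j$ are perturbed. One must show that this function is proper and convex and that the origin lies in the relative interior of its domain. One then invokes the existence of subgradients at such points [10, Theorem 23.4], which rests on the supporting hyperplane theorem. In our proof, the check of (3.1) takes the place of the domain condition, and the short induction of Lemma 3.1 replaces the rest. There is no value function, closure argument or degenerate hyperplane to consider. The multipliers are constructed directly, so attainment needs no separate proof.

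Some argument of the strength of Lemma 3.1 is unavoidable. Let $g_1$ be a norm, let $g_2$ be the indicator function of a subspace $L$, and let $\Delta_1=\Delta_2=1$. Statement (a) says that $\chi$ has norm at most $\beta$ as a functional on $L$. Statement (c) gives a vector $u_1$ of dual norm at most $\beta$ with $\chi-u_1\perp L$. Thus Theorem 3.2 contains the finite-dimensional Hahn–Banach theorem.

## 7. Conclusion

The conjugate reformulation of a robust constraint can be read off from the single affine inequality (3.2), whose coefficients are found one at a time by comparing ratios. Under Slater's condition, this proves the theorem of Averbakh and Zhao as published for real-valued functions. For extended-valued functions it proves the theorem with the two corrections shown to be necessary in Section 6.1. The explicit and homogeneous reformulations follow by short computations, without assumptions on differentiability or on the range of the subdifferential.

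## REFERENCES

[1] I. Averbakh and Y.-B. Zhao, Explicit reformulations for robust optimization problems with general uncertainty sets, *SIAM J. Optim.*, 18 (2007/08), pp. 1436–1466.

[2] D. Bartl, A short algebraic proof of the Farkas lemma, *SIAM J. Optim.*, 19 (2008), pp. 234–239.

[3] A. Basu, K. Martin and C. T. Ryan, Projection: A unified approach to semi-infinite linear programs and duality in convex programming, *Math. Oper. Res.*, 40 (2015), pp. 146–170.

[4] A. Ben-Tal, D. den Hertog and J.-P. Vial, Deriving robust counterparts of nonlinear uncertain inequalities, *Math. Program.*, 149 (2015), pp. 265–299.

[5] A. Ben-Tal and A. Nemirovski, Robust convex optimization, *Math. Oper. Res.*, 23 (1998), pp. 769–805.

[6] D. Bertsimas, D. Pachamanova and M. Sim, Robust linear optimization under general norms, *Oper. Res. Lett.*, 32 (2004), pp. 510–516.

[7] R. I. Boţ and G. Wanka, Farkas-type results with conjugate functions, *SIAM J. Optim.*, 15 (2005), pp. 540–554.

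[8] E. Helly, Über lineare Funktionaloperationen, *Sitzungsber. Kais. Akad. Wiss. Wien, Math.-Naturwiss. Kl.*, 121 (1912), pp. 265–297.

[9] D. Kuhn, S. Shafiee and W. Wiesemann, Distributionally robust optimization, arXiv:2411.02549, 2024.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[11] S. Simons, The Hahn–Banach–Lagrange theorem, *Optimization*, 56 (2007), pp. 149–169.

[12] S. Simons, Bootstrapping the Mazur–Orlicz–König theorem, arXiv:1512.08020, 2015.

[13] A. L. Soyster, Convex programming with set-inclusive constraints and applications to inexact linear programming, *Oper. Res.*, 21 (1973), pp. 1154–1157.

[14] J. Zhen, D. Kuhn and W. Wiesemann, A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle, arXiv:2105.00760. Theorem numbers refer to the 2021 version, titled *Mathematical foundations of robust and distributionally robust optimization*.
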